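\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Sharp Limits on Recovering the Joint Error Distribution in High-Dimensional Lattice Ordered Response Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much data and covariate variation are needed to recover the joint c.d.f.\ of the errors in a lattice ordered response model with a large number $D$ of responses. Errors are independent of covariates, coefficients and thresholds are known, and the number of categories is bounded. Suppose that the marginal error distributions are known and continuous, the copula is unrestricted, and one cumulative choice probability per equation has a known density, bounded away from zero, given those of the preceding equations. Then the minimax sup-norm risk from $n$ independent observations is of exact order $\min\{1,D/(\log n)^3\}$ whenever $D\ge(\log n)^2$. Uniformly consistent estimation is possible if and only if $D=o((\log n)^3)$. The lower bound holds for every covariate distribution. The same formula, with $N$ in place of $n$, gives the worst-case width of the identified set under the best choice of $N$ covariate values. When the marginals are unrestricted, this width tends to one with $o(\sqrt D)$ covariates. It tends to zero with many more than $\sqrt D$ full-support covariates whose coefficients are in general position, even if none is exclusive.

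\medskip
\textbf{Keywords}: Ordered response, lattice structure, minimax risk, partial identification, approximate inclusion--exclusion

\textbf{JEL Classification}: C14, C31, C35
\end{abstract}

\section{Introduction}

Surveys often record many ordered responses from the same person, such as ratings of health, life satisfaction and trust. A policy may shift several of these responses at once. Its effect on the chance that all of them stay below given levels depends on the joint distribution of the unobservables.

Komarova and Matcham (2025), henceforth KM, study this distribution in the lattice model, where each of $D$ latent variables is compared with its own thresholds. Their Theorem 4 identifies the joint cumulative distribution function (c.d.f.) $F$ when $D-1$ equations have exclusive covariates with large support. They propose grid and tensor-product spline estimators of $F$, whose number of parameters would grow exponentially in $D$, and give no convergence rate. This leaves open how much covariate variation and data the recovery of $F$ requires.

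Our main result concerns the second step of KM's two-step approach. Coefficients, thresholds and continuous marginals are known, the number of categories is bounded, and the copula is unrestricted. Under a quantitative version of KM's support condition, the smallest worst-case sup-norm error attainable from $n$ independent observations is of order
\begin{equation}\label{rate}
\min\left\{1,\ \frac{D}{\log^3 n}\right\}\qquad\text{whenever } D\ge\log^2 n .
\end{equation}
A fixed accuracy therefore requires $\exp(\Theta(D^{1/3}))$ observations. No covariate distribution improves on (\ref{rate}). The same expression describes what can be learned from exact choice probabilities at the best $n$ covariate values. We also show that, with unrestricted marginals, the $D-1$ exclusive covariates can be replaced by somewhat more than $\sqrt D$ common ones, at the cost of an identified set whose width vanishes as $D$ grows. This needs full support and coefficients in general position, and $o(\sqrt D)$ covariates never suffice.

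With known indices and binary responses, the observations are multivariate current status data. In fixed dimension, Groeneboom (2013) gives a pointwise $n^{-1/3}$ rate for smooth bivariate distributions. Gao and Wellner (2013) give a Hellinger rate of $n^{-1/3}$ times a dimension-dependent power of $\log n$. Castiglioni, Lunghi and Marchesi (2026) learn a c.d.f.\ with bounded density uniformly from sequentially chosen one-bit queries. Their number of queries is exponential in $D$.

The closest mathematical precedent is approximate inclusion--exclusion (Linial and Nisan, 1990; Kahn, Linial and Samorodnitsky, 1996). The probability of a union of $D$ events is nearly determined by intersections of about $\sqrt D$ of them, and not by much smaller intersections. Our result on the number of covariates transfers this fact to the lattice model. As a method of estimation, it would need $\log n$ of order at least $\sqrt D$. Reaching $D^{1/3}$ requires using all $D$ responses together with the continuity of the marginals. The exponent $1/3$ also appears in population recovery from randomly flipped bits (Polyanskiy, Suresh and Wu, 2017; De, O'Donnell and Servedio, 2020). The observation scheme there is different, and the accuracy enters $\log n$ only through its logarithm.

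The proofs borrow three tools. The lower bounds start from the dual polynomial of \v{S}palek (2008) and Bun and Thaler (2015), read as a pair of distributions as in Bogdanov et al.\ (2016). The estimator uses inverse density weighting as in Lewbel (2000). Its polynomial recursion is modelled on repeated and recursive amplitude amplification in quantum search (Boyer et al., 1998; Aaronson and Ambainis, 2005). The needed forms of all three are proved below.

Section \ref{sec:model} sets out the model. Section \ref{sec:semi} gives the semiparametric identification and estimation results, and Section \ref{sec:param} compares them with the multivariate probit. Section \ref{sec:concl} concludes. Proofs are in the Appendix.

\section{Model formulation}\label{sec:model}

Let $x\in\R^r$ be the row vector of all covariates. An exclusion restriction is a zero entry in a coefficient vector $\beta_d\in\R^r$.

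\begin{definition}[Lattice model]
For $d=1,\dots,D$, with $D\ge2$, the response $Y_d\in\{1,\dots,M_d\}$ satisfies
\[
Y_d=j\iff \alpha^{(d)}_{j-1}<x\beta_d+\varepsilon_d\le\alpha^{(d)}_j,
\]
where $-\infty=\alpha^{(d)}_0<\alpha^{(d)}_1<\dots<\alpha^{(d)}_{M_d}=+\infty$.
\end{definition}

\begin{assumption}\label{a:model}
The vector $\varepsilon=(\varepsilon_1,\dots,\varepsilon_D)$ is independent of $x$. The coefficients and thresholds are known, and $2\le M_d\le M$ for a fixed $M$.
\end{assumption}

Treating the coefficients and thresholds as known only strengthens the lower bounds. We consider two classes for the c.d.f.\ $F$ of $\varepsilon$. The class $\mathcal F$ contains all c.d.f.s on $\R^D$. The class $\mathcal F_0$ contains all those with given continuous marginals $F_1,\dots,F_D$. Standard normal marginals with an arbitrary copula are the leading example.

Two c.d.f.s are \emph{observationally equivalent on} $\mathcal X\subseteq\R^r$ if they give the same law of $Y=(Y_1,\dots,Y_D)$ at every $x\in\mathcal X$. The worst-case width of the identified set in a class $\mathcal G$ is
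\[
\Delta(\mathcal G,\mathcal X)=\sup\big\{\|F-F'\|_\infty:\ F,F'\in\mathcal G\text{ are observationally equivalent on }\mathcal X\big\}.
\]

When working with $\mathcal F_0$, put $U_d=F_d(\varepsilon_d)$ and write $C$ for the c.d.f.\ of $U$, the copula. Define the \emph{cutpoints}
\[
u_{d,j}(x)=F_d\big(\alpha^{(d)}_j-x\beta_d\big),\qquad j=1,\dots,M_d-1 .
\]
These are the marginal cumulative choice probabilities. Almost surely, $Y_d\le j$ if and only if $U_d\le u_{d,j}(x)$. Sup-norm distances between members of $\mathcal F_0$ equal those between their copulas.

\section{Semiparametric specification}\label{sec:semi}

\subsection{Identification}

We begin with the number of covariates.

\begin{theorem}\label{th:cov}
Suppose Assumption \ref{a:model} holds and $1\le r\le D$.
\begin{itemize}
\item[(a)] For all coefficients and thresholds, $\Delta(\mathcal F,\R^r)\ge1-4r^2/D$.
\item[(b)] If every $r$ of the vectors $\beta_1,\dots,\beta_D$ are linearly independent, then $\Delta(\mathcal F,\R^r)\le4\exp(-2r/\sqrt D)$.
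\end{itemize}
\end{theorem}

Part (b) uses no exclusion restriction. Part (a) shows that the order $\sqrt D$ cannot be lowered, even though the law of the whole vector $Y$ is observed at every $x$.

The two distributions behind part (a) are concentrated on a small cube. Known continuous marginals limit such concentration, and this changes the exponent. For the upper bounds in $\mathcal F_0$ we use the following quantitative counterpart of the sequential support conditions in KM's Theorem 4.

\begin{assumption}\label{a:design}
There is one cutpoint $u_d=u_{d,j_d}(x)$ per equation such that, for each $d$, the law of $u_d$ given $(u_1,\dots,u_{d-1})$ has a known density $\gamma_d(\cdot\mid u_1,\dots,u_{d-1})\ge\kappa$ on $(0,1)$. Here $\kappa\in(0,1]$ is fixed.
\end{assumption}

For example, let the marginals be standard normal. Give each equation its own Laplace covariate with unit coefficient, independent of all other covariates. Let the rest of the index and the chosen threshold be uniformly bounded. The ratio of a Laplace to a normal density is bounded below, so Assumption \ref{a:design} holds when the covariate law is known. This is a $D$-equation version of KM's DGP 4.

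\begin{theorem}\label{th:points}
Suppose Assumption \ref{a:model} holds.
\begin{itemize}
\item[(a)] For each $\eta\in(0,1)$ there are $c>0$ and $N_0$, depending only on $\eta$ and $M$, with the following property. If $N\ge N_0$ and $D\ge\log^2N$, then every set $\mathcal X$ of at most $N$ points satisfies
\[
\Delta(\mathcal F_0,\mathcal X)\ge\min\left\{1-\eta,\ \frac{cD}{\log^3N}\right\}.
\]
\item[(b)] Under Assumption \ref{a:design}, for every integer $N\ge3$ the support of $x$ contains a set $\mathcal X$ of at most $N$ points with
\[
\Delta(\mathcal F_0,\mathcal X)\le K\left(\frac{D}{\log^3N}+\frac1{\log^2N}\right),
\]
where $K$ depends only on $\kappa$.
\item[(c)] If $D\to\infty$ and $r=o(D^{1/3}/\log D)$, then $\Delta(\mathcal F_0,\R^r)\to1$, whatever the coefficients and thresholds.
\end{itemize}
\end{theorem}

Parts (a) and (b) match up to constants when $D\ge\log^2N$. Thus $\exp(\Theta(D^{1/3}))$ covariate values are necessary and sufficient for a fixed small width, although a product grid has at least $2^D$ points.

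The cube arises as follows. Split the equations into groups of about $k^2$. Within a group, two error distributions can agree on every set of $k$ coordinates and still have very different c.d.f.s. Confine each error in the group to a randomly placed window whose length is a small multiple of $1/k$. At a given $x$, the chance that more than $k$ windows contain a cutpoint is exponentially small in $k$. With $k$ of order $\log N$, the difference is invisible at all $N$ points. Uniform marginals allow a share of order $1/k$ of the population to be treated this way for each of the $D/k^2$ groups. The hidden differences add up to order $D/k^3$.

\subsection{Estimation}

Given $n$ independent copies of $(x,Y)$, define
\[
R_{n,D}=\inf_{\widehat F}\ \sup_{F\in\mathcal F_0}\ \E\,\|\widehat F-F\|_\infty .
\]
The estimator may use the marginals and the law of $x$. The constant estimator $1/2$ shows that $R_{n,D}\le1/2$.

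\begin{theorem}\label{th:risk}
Suppose Assumption \ref{a:model} holds.
\begin{itemize}
\item[(a)] Let $\eta$, $c$ and $N_0$ be as in Theorem \ref{th:points}(a). If $n\ge N_0$ and $D\ge\log^2n$, then for every distribution of $x$,
\[
R_{n,D}\ge\frac{n-1}{2n}\,\min\left\{1-\eta,\ \frac{cD}{\log^3n}\right\}.
\]
\item[(b)] Under Assumption \ref{a:design}, for all $n\ge3$,
\[
R_{n,D}\le K\left(\frac{D}{\log^3n}+\frac1{\log^2n}\right),
\]
where $K$ depends only on $\kappa$.
\end{itemize}
\end{theorem}

The theorem gives (\ref{rate}). Under both assumptions, $R_{n,D}\to0$ as $n\to\infty$ if and only if $D=o(\log^3n)$. If $D/\log^3n\to\infty$, then $R_{n,D}\to1/2$, so in the worst case the data do not improve on a constant guess.

\paragraph{The estimator.} To estimate $C(t)$ we must detect whether any $U_d$ exceeds $t_d$. Exact counts of exceedances are hard to estimate, so we use smoothed counts that also include errors slightly below $t_d$. Uniform marginals imply that on average at most $D/k$ errors lie within $1/k$ below their targets. The share of people with more than $k^2$ such errors is therefore at most $D/k^3$. For the others, the task resembles inclusion--exclusion among $k^2$ events, which needs degree $k$. An exponential factor suppresses people with many actual exceedances. A recursion over nested smoothing widths then keeps the weights below $2^{O(k)}$, with no extra logarithm in the exponent. The estimator is a sample average of these weights, with $k$ of order $\log n$. Its constants are far too large for practical use, and its role is to show that the lower bound is sharp.

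\paragraph{An estimated first step.} The upper bound tolerates first-step errors of any polynomial order. Suppose a separate sample yields $\hat u_d(x)\in[0,1]$ with $\sum_d\E|\hat u_d-u_d|\le n^{-a}$ for some $a>0$. Suppose also that the law of $\hat u$ is within $n^{-a}$, in total variation, of a known law satisfying Assumption \ref{a:design}. The inputs of the estimator can then be coupled to a draw from an exactly specified model, with mismatch probability at most $2n^{-a}$. Choosing $k$ so that the weights are also below $n^{a/2}$ adds a bias of at most $4n^{-a/2}$. The copula is therefore estimated at the same rate.

\section{Parametric specification}\label{sec:param}

Joint normality changes the answer. The following comparison is a routine consequence of a known Gaussian inequality.

\begin{theorem}\label{th:probit}
Suppose Assumptions \ref{a:model} and \ref{a:design} hold and $\varepsilon\sim N(0,\Sigma)$ for an unknown correlation matrix $\Sigma$. There is an estimator with $\E\|\widehat F-F\|_\infty\le K(\log^5D/n)^{1/4}$ for all $\Sigma$, where $K$ depends only on $\kappa$.
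\end{theorem}

A multivariate probit can thus accommodate any $D$ with $\log D=o(n^{1/5})$. With the same normal marginals and an unrestricted copula, the limit is $D=o(\log^3n)$.

A small departure from normality is enough to restore this limit. Fix $\Sigma$ and $\epsilon>0$, and consider the mixtures $(1-\epsilon)N(0,\Sigma)+\epsilon F$, where $F$ has standard normal marginals. Choice probabilities are linear in the error distribution. Hence the lower bounds in Theorems \ref{th:points}(a) and \ref{th:risk}(a), multiplied by $\epsilon$, hold in this smaller class.

\section{Conclusion}\label{sec:concl}

With known continuous marginals and the covariate variation of Assumption \ref{a:design}, the joint error c.d.f.\ of a lattice model can be recovered uniformly exactly when $D$ is small relative to $\log^3n$. Three questions remain. We do not determine the exact risk when $D<\log^2n$. With known marginals, we place the required number of covariates only between $D^{1/3}/\log D$ and $\sqrt D$. Finally, our sample-size lower bound does not cover experiments that choose covariates in response to earlier answers.

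\section*{References}
\begin{small}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aaronson, S. and A. Ambainis (2005). Quantum search of spatial regions. \emph{Theory of Computing} 1, 47--79.
\item Bogdanov, A., Y. Ishai, E. Viola and C. Williamson (2016). Bounded indistinguishability and the complexity of recovering secrets. \emph{CRYPTO}.
\item Boyer, M., G. Brassard, P. H{\o}yer and A. Tapp (1998). Tight bounds on quantum searching. \emph{Fortschritte der Physik} 46, 493--505.
\item Bun, M. and J. Thaler (2015). Dual lower bounds for approximate degree and Markov--Bernstein inequalities. \emph{Information and Computation} 243, 2--25.
\item Castiglioni, M., A. Lunghi and A. Marchesi (2026). The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. arXiv:2602.10868.
\item Chernozhukov, V., D. Chetverikov, K. Kato and Y. Koike (2022). Improved central limit theorem and bootstrap approximations in high dimensions. \emph{Annals of Statistics} 50, 2562--2586.
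\item De, A., R. O'Donnell and R. Servedio (2020). Sharp bounds for population recovery. \emph{Theory of Computing} 16.
\item Gao, F. and J. Wellner (2013). Global rates of convergence of the MLE for multivariate interval censoring. \emph{Electronic Journal of Statistics} 7.
\item Groeneboom, P. (2013). The bivariate current status model. \emph{Electronic Journal of Statistics} 7.
\item Kahn, J., N. Linial and A. Samorodnitsky (1996). Inclusion-exclusion: exact and approximate. \emph{Combinatorica} 16, 465--477.
\item Komarova, T. and W. Matcham (2025). Multivariate ordered discrete response models with lattice structures. arXiv:2511.03418.
\item Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. \emph{Journal of Econometrics} 97, 145--177.
\item Linial, N. and N. Nisan (1990). Approximate inclusion-exclusion. \emph{Combinatorica} 10, 349--365.
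\item Polyanskiy, Y., A. T. Suresh and Y. Wu (2017). Sample complexity of population recovery. \emph{COLT}.
\item \v{S}palek, R. (2008). A dual polynomial for OR. arXiv:0803.4516.
\end{list}
\end{small}

\section*{Appendix}

Inequalities between vectors are coordinatewise. The first lemma is used in all the lower bounds.

\begin{lemma}\label{l:pair}
Let $k\ge1$, $\lambda\ge2$ and $m\ge\lambda k^2$ be integers, and let $I_1,\dots,I_m$ be nonempty bounded open intervals. There are $t\in\prod_dI_d$ and two laws $P_0,P_1$ for a vector $\xi\in\prod_dI_d$ such that:
\begin{itemize}
\item[(i)] each $\xi_d$ is uniform on $I_d$ under both laws;
\item[(ii)] any $k$ coordinates have the same joint distribution under both laws;
\item[(iii)] $P_0(\xi\le t)\ge1-4/(\lambda+3)$ and $P_1(\xi\le t)=0$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.} Let $\mathcal T=\{0,1\}\cup\{\lambda i^2:1\le i\le k\}$, and put $\omega(a)=\prod_{b\in\mathcal T\setminus\{a\}}(b-a)^{-1}$ for $a\in\mathcal T$. There are $k+2$ nodes. By Lagrange interpolation, $\sum_a\omega(a)a^s=0$ for $0\le s\le k$. Hence the normalized positive and negative parts of $\omega$ are probability laws $\nu_0$ and $\nu_1$ with the same first $k$ moments. We have $\omega(0)>0$ and
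\[
\frac{|\omega(\lambda i^2)|}{\omega(0)}=\frac{2}{\lambda i^2-1}\cdot\frac{(k!)^2}{(k-i)!\,(k+i)!}\le\frac{2}{(\lambda-1)i^2}.
\]
Since $\omega(1)<0$ and $\sum_ii^{-2}\le2$, this gives $\nu_0(0)\ge(1+4/(\lambda-1))^{-1}=1-4/(\lambda+3)$. Also $\nu_1(0)=0$.

To construct $P_i$, draw $a$ from $\nu_i$ and then a uniformly random subset $S\subseteq\{1,\dots,m\}$ of size $a$. The probability that $S$ contains $s\le k$ given indices is $\E\binom as/\binom ms$, which is the same under both laws. So any $k$ membership indicators have the same joint distribution. In particular $p=\Pr(d\in S)$ is common to both laws, and $0<p<1$. Let $t_d$ split $I_d$ so that the upper part has relative length $p$. Given $S$, draw the $\xi_d$ independently, uniformly on the upper part if $d\in S$ and on the lower part otherwise. Then (i) and (ii) hold. Property (iii) holds because, almost surely, $\xi\le t$ if and only if $S$ is empty. $\blacksquare$

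\medskip
\noindent\textbf{Proof of Theorem \ref{th:cov}.} (a) We may assume $D>4r^2$. Fix $r+1$ equations and one finite threshold in each. The vectors $e\in\R^D$ for which some $x$ solves $e_d=\alpha^{(d)}_{j_d}-x\beta_d$ in all these equations form a proper affine subspace. Choose $e$ outside the finitely many such subspaces, and let $h>0$ be its sup-norm distance from their union. Then, for every $x$, at most $r$ of the intervals $I_d=(e_d-h,e_d+h)$ contain a point of the form $\alpha^{(d)}_j-x\beta_d$.

Apply Lemma \ref{l:pair} with $k=r$, $m=D$ and $\lambda=\lfloor D/r^2\rfloor$, and take $\varepsilon=\xi$. At each $x$, all but at most $r$ responses are constant. By (ii) the two laws are observationally equivalent. By (iii) their c.d.f.s differ by at least $1-4r^2/D$.

(b) This is the argument of Linial and Nisan (1990). By linear independence, any $r$ of the quantities $\alpha_1^{(d)}-x\beta_d$ can be given arbitrary values. So all $r$-variate marginals of $F$ are identified. Fix $e$ and let $z=\sum_d1\{\varepsilon_d>e_d\}$. With $T_r$ the Chebyshev polynomial, put
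\[
p(z)=T_r\Big(\frac{D+1-2z}{D-1}\Big)\Big/\,T_r\Big(\frac{D+1}{D-1}\Big).
\]
Then $\E p(z)$ is identified, since $p$ has degree $r$. Moreover $p(0)=1$, and for $1\le z\le D$,
\[
|p(z)|\le2\Big(\frac{\sqrt D-1}{\sqrt D+1}\Big)^r\le2\exp(-2r/\sqrt D).
\]
Thus $F(e)=\Pr(z=0)$ lies within $2\exp(-2r/\sqrt D)$ of an identified number. $\blacksquare$

\bigskip
The next two lemmas give the upper bounds in $\mathcal F_0$. Fix $t\in[0,1]^D$. For $q>0$, define the ramp $h_q(s)=\min\{1,\max\{0,1+s/q\}\}$ and the counts
\[
z=\sum_d1\{U_d>t_d\},\qquad W(q)=\sum_dh_q(U_d-t_d).
\]
Then $C(t)=\Pr(z=0)$, and $W(q)\ge z$ is nondecreasing in $q$. Since each $U_d$ is uniform,
\begin{equation}\label{near}
\E[W(q)-z]\le Dq/2\qquad\text{for every copula.}
\end{equation}

Given a finite list of widths $q_i$, a \emph{term} is a product
\[
\prod_iW(q_i)^{a_i}\exp(-\theta_iW(q_i)),
\]
where $\theta_i\ge0$, the $a_i$ are nonnegative integers, and $a_i=0$ whenever $\theta_i=0$. Its \emph{slope} is $\sum_i\theta_i/q_i$ and its \emph{weight} is $\prod_{i:a_i>0}(2a_i/\theta_i)^{a_i}$. An \emph{expression} is a finite real linear combination of terms. Its slope is the largest slope of its terms. Its weight is the sum of their weights, each multiplied by the absolute value of its coefficient.

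The slope of a product of expressions is at most the sum of their slopes. The weight of a product is at most the product of the weights, by the log-sum inequality
\[
\Big(\frac{a+a'}{\theta+\theta'}\Big)^{a+a'}\le\Big(\frac a\theta\Big)^a\Big(\frac{a'}{\theta'}\Big)^{a'} .
\]
Finally, let $B_d=1\{U_d>u_d\}$. This equals $1\{Y_d>j_d\}$ almost surely, so $(u,B)$ is observed.

\begin{lemma}\label{l:unbiased}
Under Assumptions \ref{a:model} and \ref{a:design}, let $f$ be an expression with slope at most $\kappa/2$. There is a real statistic $T(u,B)$, bounded in absolute value by the weight of $f$, such that $\E[T\mid U]=f$ for every value of $U$.
\end{lemma}

\noindent\textbf{Proof.} By linearity it suffices to treat one term. Discard indices with $\theta_i=0$. For complex $\zeta_i$ with $|\zeta_i-\theta_i|\le\theta_i/2$, put $\psi_d(s)=\sum_i\zeta_ih_{q_i}(s-t_d)$. Taking the derivative of each ramp to be zero at its kinks, define
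\[
T_d(\zeta)=\exp(-\psi_d(0))-\frac{B_d\,\psi_d'(u_d)\exp(-\psi_d(u_d))}{\gamma_d(u_d\mid u_1,\dots,u_{d-1})}.
\]
Because $u$ is independent of $U$,
\[
\E[T_d\mid U,u_1,\dots,u_{d-1}]=\exp(-\psi_d(0))-\int_0^{U_d}\psi_d'(s)\exp(-\psi_d(s))\,ds=\exp(-\psi_d(U_d)).
\]
Iterating from $d=D$ down to $d=1$ gives
\begin{equation}\label{laplace}
\E\Big[\prod_dT_d(\zeta)\,\Big|\,U\Big]=\exp\Big(-\sum_i\zeta_iW(q_i)\Big).
\end{equation}

We claim that $|T_d|\le1$. Write $T_d=\exp(-\psi_d(0))(1-\chi)$, where
\[
\chi=B_d\,\psi_d'(u_d)\exp\big(-[\psi_d(u_d)-\psi_d(0)]\big)/\gamma_d .
\]
Each $\zeta_i$ lies in the sector $|\arg\zeta|\le\pi/6$, and each ramp is nonnegative and nondecreasing. Hence $\psi_d(0)$, $\psi_d'(u_d)$ and $\psi_d(u_d)-\psi_d(0)$ lie in this sector. The slope condition gives $|\psi_d'|\le3\kappa/4$ and $|\mathrm{Im}[\psi_d(u_d)-\psi_d(0)]|\le\kappa/4<\pi/6$. So $|\chi|\le1$ and $|\arg\chi|\le\pi/3$. It follows that $|1-\chi|^2\le1-|\chi|+|\chi|^2\le1$, which proves the claim.

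The product $\prod_dT_d$ is entire in $\zeta$. Let $T$ be the result of applying $\prod_i(-\partial/\partial\zeta_i)^{a_i}$ to it at $\zeta=\theta$. By Cauchy's formula, Fubini's theorem and (\ref{laplace}), $\E[T\mid U]$ is the required term. Cauchy's estimate gives $|T|\le\prod_ia_i!\,(2/\theta_i)^{a_i}$, which is at most the weight. $\blacksquare$

\begin{lemma}\label{l:approx}
Let $k=2^L$ for an integer $L\ge0$, and let $A=132/\kappa$. There is an expression $f$, with slope at most $\kappa/2$ and weight at most $2^{300k}$, such that for every copula
\[
\E\,\big|f-1\{z=0\}\big|\le\frac3{k^2}+\frac{6AD}{k^3}.
\]
\end{lemma}

\noindent\textbf{Proof.} \emph{Step 1: construction.} For $0\le l,j\le L$, put
\[
w_l=W\Big(\frac Ak\,8^{l-L}\Big),\qquad v_j=W\Big(\frac Ak\,4^{L-j}\Big),\qquad\vartheta_l=4^{-L}16^{l-L}.
\]
Thus $z\le w_0\le\dots\le w_L\le v_j$. For each $j$, define
\[
Z_j=\exp\Big(-4^{-j}v_j-\sum_{l=0}^L\vartheta_lw_l\Big),
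\]
and run the recursion
\[
g_{j,j}=Z_j,\qquad g_{j,l-1}=g_{j,l}\,(1-4^{-l}w_lg_{j,l}),\quad l=j,\dots,0.
\]
Finally, set
\[
b_j=w_0\sum_{l=0}^j4^{-l}g_{j,l}^2,\qquad f=g_{L,-1}\prod_{j=0}^L(1-b_j)^5 .
\]

\emph{Step 2: all factors lie in $[0,1]$.} Fix $j$ and write $y_l=4^{-l}w_lg_{j,l}$. Then $0\le y_j\le4^{-j}v_j\exp(-4^{-j}v_j)\le1$. If $l\ge1$ and $y_l\in[0,1]$, then $w_{l-1}\le w_l$ gives $0\le y_{l-1}\le4y_l(1-y_l)\le1$. So every $y_l$ and every $g_{j,l}$ lies in $[0,1]$, and
\begin{equation}\label{quarter}
w_0\,g_{j,-1}=y_0(1-y_0)\le1/4.
\end{equation}
The recursion telescopes to
\begin{equation}\label{tele}
Z_j-g_{j,-1}=\sum_{l=0}^j4^{-l}w_lg_{j,l}^2 .
\end{equation}
As $w_0\le w_l$, this shows that $b_j\in[0,1]$. Hence $f\in[0,1]$.

\emph{Step 3: approximation error.} Define
\[
\Lambda_j=4^{-j}(v_j-z)+2\sum_{l=0}^L4^{-l}(w_l-z)\ge0 .
\]
By (\ref{near}),
\begin{equation}\label{load}
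\E\Lambda_j\le\frac{AD}{2k^3}\Big(16^{L-j}+2\sum_{l=0}^L2^{l-L}\Big)\le\frac{5AD}{2k^3}\,16^{L-j}.
\end{equation}
Since $\vartheta_l\le4^{-l}$ and $\sum_l\vartheta_l\le2\cdot4^{-j}$,
\begin{equation}\label{damp}
1-Z_j\le3\cdot4^{-j}z+4^{-j}(v_j-z)+\sum_{l=0}^L4^{-l}(w_l-z).
\end{equation}

Suppose first that $z=0$. Then (\ref{tele}) and (\ref{damp}) give $1-g_{L,-1}\le\Lambda_L$. If also $w_0=0$, every $b_j$ vanishes. Therefore $1-f\le\Lambda_L+1\{w_0>0\}$.

Suppose next that $z\ge1$. By (\ref{quarter}), (\ref{tele}) and (\ref{damp}),
\[
1-b_j=g_{j,-1}+(1-Z_j)+\sum_{l=0}^j4^{-l}(w_l-w_0)g_{j,l}^2\le\frac14+3\cdot4^{-j}z+\Lambda_j .
\]
Let $j^*$ be the largest $j$ with $3\cdot4^{-j}z+\Lambda_j>1/4$. It exists because $j=0$ qualifies. For $j>j^*$ we have $1-b_j\le1/2$. Using (\ref{quarter}) again,
\[
f\le\frac{32^{j^*-L}}{4z}\le\frac{32^{j^*-L}}{z}\big(3\cdot4^{-j^*}z+\Lambda_{j^*}\big)\le\frac3{k^2}+32^{j^*-L}\Lambda_{j^*}.
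\]

In both cases,
\[
|f-1\{z=0\}|\le\frac3{k^2}+\sum_{j=0}^L32^{j-L}\Lambda_j+1\{z=0,\ w_0>0\}.
\]
By (\ref{load}), the sum has expectation at most $5AD/k^3$. The last event requires some $U_d$ to lie within $A/k^4$ below $t_d$, so its probability is at most $AD/k^4$. This proves the error bound.

\emph{Step 4: slope.} Put $X_{j,l}=4^{-l}w_lZ_j$. Both $Z_j$ and $X_{j,l}$ are multiples of a single term, with slope
\[
\frac1{Ak}\Big(1+\sum_{l=0}^L2^{l-L}\Big)\le\frac3{Ak}.
\]
Their weights are $1$ and $2\cdot64^{L-l}$, respectively. Write $g_{j,l}=Z_jH_{j,l}$. Then
\[
H_{j,j}=1,\qquad H_{j,l-1}=H_{j,l}-X_{j,l}H_{j,l}^2,\qquad b_j=X_{j,0}Z_j\sum_{l=0}^j4^{-l}H_{j,l}^2 .
\]
As a polynomial in the $Z$'s and $X$'s, $H_{j,l}$ has degree $2^{j-l}-1$. So $g_{j,-1}$ and $b_j$ have degree at most $2^{j+1}$, and $f$ has degree at most $2k+20k$. Its slope is at most $66/A=\kappa/2$.

\emph{Step 5: weight.} Define $S_{j,j}=1$ and $S_{j,l-1}=4\cdot64^{L-l}S_{j,l}^2$. By induction, $H_{j,l}$ has weight at most $S_{j,l}$. So $g_{j,-1}$ has weight at most $S_{j,-1}$. The weight of $1-b_j$ is at most $1+\frac83\,64^LS_{j,0}^2\le S_{j,-1}$. Solving the recursion,
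\[
\log_2S_{j,-1}=\sum_{l=0}^j2^l\big(2+6(L-l)\big)\le2^{j+1}\big(8+6(L-j)\big).
\]
The right side equals $16k$ at $j=L$, and its sum over $j$ is at most $56k$. Hence the weight of $f$ is at most $2^{16k+5\cdot56k}\le2^{300k}$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:points}.} (a) Put $\tau=\eta/2$, $\ell=\lceil2/\sqrt\tau\rceil$ and $N_0=\exp(\ell)$, and set
\[
k=\lfloor(\log N)/\ell\rfloor,\qquad m=\ell^2k^2,\qquad G=\lfloor D/m\rfloor,\qquad J=3\cdot9^\ell\ell^2kM .
\]
Then $k\ge1$ and $m\le\log^2N\le D$. Divide the first $Gm$ equations into $G$ groups of size $m$. Divide $(1-\tau,1)$ into $J$ disjoint open windows of length $\tau/J$. Assign one window $I_d$ to each grouped equation, in a way specified below.

\emph{Two copulas.} Apply Lemma \ref{l:pair} to each group with $\lambda=\ell^2$. This gives points $t_d\in I_d$ and a pair of laws $P_0,P_1$ for the group. Put $t_d=1-\tau$ for ungrouped equations, and let $\sigma=\min\{\tau/J,(1-\tau)/G\}$. Define $C_i$, for $i=0,1$, as the following mixture.
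\begin{itemize}
\item Each group is \emph{active} with probability $\sigma$, and at most one group is active. The coordinates of the active group are drawn from its law $P_i$. All other coordinates are independent and uniform on $(0,1-\tau)$.
\item With probability $1-G\sigma$ no group is active. The coordinates are then independent, and $U_d$ has density $(1-\rho_d)/(1-G\sigma)$. Here $\rho_d$ is the contribution of the active components to the density of $U_d$.
\end{itemize}
By Lemma \ref{l:pair}(i), $\rho_d$ does not depend on $i$. It is at most $G\sigma/(1-\tau)\le1$ on $(0,1-\tau)$, equals $\sigma J/\tau\le1$ on $I_d$, and vanishes elsewhere. It integrates to $G\sigma$. So the mixture is well defined and has uniform marginals. By Lemma \ref{l:pair}(iii) and $G\ge D/(2m)$,
\begin{equation}\label{gap}
C_0(t)-C_1(t)\ge(1-\tau)G\sigma\ge\min\Big\{1-\eta,\ \frac{G\tau}{2J}\Big\}\ge\min\Big\{1-\eta,\ \frac{cD}{\log^3N}\Big\},
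\end{equation}
where $c>0$ depends only on $\eta$ and $M$.

\emph{Choice of windows.} Say that equation $d$ is \emph{cut} at $x$ if $I_d$ contains one of its cutpoints $u_{d,j}(x)$. Say that a group is \emph{exposed} at $x$ if more than $k$ of its equations are cut. When a group is active, the responses of its uncut equations are constant. By Lemma \ref{l:pair}(ii), an active group that is not exposed gives the same law of $Y$ under $C_0$ and $C_1$. Therefore the total variation distance between the two laws of $Y$ at $x$ satisfies
\begin{equation}\label{tv}
\mathrm{TV}(x)\le\sigma\cdot\#\{\text{groups exposed at }x\}.
\end{equation}

Choose the windows independently and uniformly at random. At a fixed $x$, the equations are cut independently, each with probability at most $M/J$. A given group is thus exposed with probability at most
\begin{equation}\label{expose}
\binom m{k+1}\Big(\frac MJ\Big)^{k+1}\le\Big(\frac{3\ell^2kM}{J}\Big)^{k+1}=9^{-\ell(k+1)}\le N^{-2}.
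\end{equation}
By a union bound over $\mathcal X$, each group has a choice of windows for which it is exposed at no point of $\mathcal X$. Make this choice group by group. Then (\ref{tv}) gives observational equivalence, and (\ref{gap}) gives the result.

(b) After enlarging $K$, we may assume that $N$ is large and $D\le\log^3N$. Let $k$ be the largest power of two with $2^{300k}\le N^{1/4}$, so that $k$ is of order $\log N$. For each $t$ in the grid $\Gamma=\{0,k^{-3},2k^{-3},\dots,1\}^D$, Lemmas \ref{l:unbiased} and \ref{l:approx} give a function $f_t(U)$ and a statistic $T_t$ with
\begin{equation}\label{stat}
|T_t|\le N^{1/4},\qquad\E[T_t\mid U]=f_t(U),\qquad|\E f_t-C(t)|\le\frac3{k^2}+\frac{6AD}{k^3}.
\end{equation}

Write $T_t(x,U)$ for the value of the statistic at covariates $x$ and errors $U$. Draw $x^1,\dots,x^N$ independently from the law of $x$. As $U$ ranges over $[0,1]^D$, the indicators $B$ at these points form at most $(N+1)^D$ patterns. Symmetrization and Hoeffding's maximal inequality give
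\[
\E\max_{t\in\Gamma}\sup_U\Big|\frac1N\sum_{i=1}^NT_t(x^i,U)-f_t(U)\Big|\le2N^{1/4}\sqrt{\frac{2\log\big(2|\Gamma|(N+1)^D\big)}{N}}=O\big(N^{-1/4}\log^2N\big).
\]
The supremum is measurable, since by left-continuity it can be restricted to rational $U$. Fix points $x^1,\dots,x^N$ in the support of $x$ for which this bound holds.

Two copulas that are observationally equivalent at these points give the same expectation to $N^{-1}\sum_iT_t(x^i,U)$. By (\ref{stat}), they differ on $\Gamma$ by at most $6/k^2+12AD/k^3+O(N^{-1/4}\log^2N)$. Every copula satisfies $|C(t)-C(t')|\le\sum_d|t_d-t_d'|$. Passing from $\Gamma$ to $[0,1]^D$ therefore adds at most $2D/k^3$.

(c) Fix $\eta$ and use the construction in (a) with $\log N=(cD)^{1/3}$; that construction does not require $N$ to be an integer. For large $D$ its conditions hold, and the gap in (\ref{gap}) is at least $1-\eta$.

Within one group, which windows contain which cutpoints is determined by the signs of at most $2mMJ=O(D)$ affine functions of $x$. A family of $H$ affine functions on $\R^r$ has at most $(2H+1)^r$ sign patterns. So there are $\exp(O(r\log D))\le N$ patterns for large $D$. Apply (\ref{expose}) to one point from each pattern. This gives windows for which the group is exposed at no $x\in\R^r$. Hence $\Delta(\mathcal F_0,\R^r)\ge1-\eta$ for all large $D$. $\blacksquare$

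\medskip
\noindent\textbf{Proof of Theorem \ref{th:risk}.} (a) Use the construction in the proof of Theorem \ref{th:points}(a) with $N=n$. By (\ref{expose}) and Fubini's theorem, each group has a choice of windows for which it is exposed with probability at most $n^{-2}$ under the law of $x$. By (\ref{tv}) and $G\sigma\le1$, the two laws of one observation are within $n^{-2}$ in total variation. The two laws of the sample are therefore within $1/n$.

Choose $e$ with $F_d(e_d)=t_d$ for all $d$. For any estimator, the triangle inequality gives
\[
\E_0|\widehat F(e)-C_0(t)|+\E_1|\widehat F(e)-C_1(t)|\ge(1-1/n)\big(C_0(t)-C_1(t)\big).
\]
The result follows from (\ref{gap}).

(b) Again we may assume that $n$ is large and $D\le\log^3n$. Take $k$, $\Gamma$ and $T_t$ as in (\ref{stat}), with $N=n$. For $t\in\Gamma$, let $\widehat C(t)$ be the sample average of $T_t$. Extend $\widehat C$ to $[0,1]^D$ by rounding each coordinate down to the grid, and put $\widehat F(e)=\widehat C(F_1(e_1),\dots,F_D(e_D))$. By (\ref{stat}) and Hoeffding's maximal inequality,
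\[
\E\|\widehat F-F\|_\infty\le\frac3{k^2}+\frac{(6A+1)D}{k^3}+n^{1/4}\sqrt{\frac{2\log(2|\Gamma|)}{n}} .
\]
The last term is $O(n^{-1/4}\log^2n)$, and $k$ is of order $\log n$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:probit}.} For $d<d'$, the statistic $B_dB_{d'}/(\gamma_d\gamma_{d'})$ lies in $[0,\kappa^{-2}]$. By iterated conditioning as in Lemma \ref{l:unbiased}, its mean is
\[
\E[U_dU_{d'}]=\frac14+\frac1{2\pi}\arcsin(\Sigma_{dd'}/2).
\]
Thus $\Sigma_{dd'}$ is a Lipschitz function of this mean. Substitute sample means, and let $\widehat\Sigma$ be a correlation matrix nearest to the result in the entrywise maximum norm. Hoeffding's maximal inequality gives $\E\|\widehat\Sigma-\Sigma\|_{\max}\le K\sqrt{\log D/n}$.

We use the Gaussian comparison inequality of Chernozhukov et al.\ (2022, Proposition 2.1). It states that the c.d.f.s of two centered normal vectors in $\R^D$, with unit variances and covariance matrices $\Sigma$ and $\Sigma'$, differ uniformly by at most a universal constant times $\|\Sigma-\Sigma'\|_{\max}^{1/2}\log D$. Take $\widehat F$ to be the c.d.f.\ of $N(0,\widehat\Sigma)$ and apply Jensen's inequality. $\blacksquare$

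\end{document}
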